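# The Limits of Exact Bayesian Inference on Discrete Models: A Classification of the Extensions of SGCL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which constructs can be added to the probabilistic programming language SGCL of Zaiser, Murawski and Ong without losing exact Bayesian inference. A construct may be any subprobability kernel: a guard, an assignment, a compound distribution, a likelihood or a whole loop. An exact algorithm may use arbitrary smooth special functions of boundedly many variables and arbitrary differentially algebraic functions, with no limit on its running time. Under a continuity and moment condition, we prove that exact inference is possible if and only if the generating function of the construct is an exponential polynomial in its inputs. If it is, a generalization of the generating function method computes posteriors in a number of operations polynomial in the observed values. If it is not, every such algorithm fails on an explicit program that calls the construct once. This second half needs no side condition. Thus no method can support a larger extension of SGCL than generating functions can. We also list all admissible guards and continuous assignments.

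## 1 Introduction

Bayesian inference is usually approximate, because the sums and integrals that define a posterior seldom have closed forms. Probabilistic programming offers a systematic way to describe the exceptions: design a language in which every program can be solved exactly. Zaiser, Murawski and Ong [1] did this for a broad class of count models with infinite support. Every program in their language SGCL translates to a closed-form ***generating function (GF)***, from which their tool Genfer obtains the posterior.

The price is a list of restrictions. SGCL has no nonlinear arithmetic, no comparisons between variables, no continuous observations, only four compound distributions, and no loops. Its authors ask whether these restrictions are necessary, and they report a mostly unsuccessful search for further compound distributions [1, Appendix B.3].

The failure of a translation rule does not settle this question. New special functions, or a different algorithm, might succeed where elementary GFs fail. We answer the question in a model of computation that allows both. The answer depends on one property, which we call ***C-finiteness***: the GF of the construct's output must be an exponential polynomial in its inputs.

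**Contributions**

(a) We prove that an extension of SGCL by finitely many regular constructs admits exact inference *if and only if* each of them is C-finite (Theorem 3.1). For constructs with discrete inputs, regularity only means that the outputs have finite moments.

(b) For *every* construct that is not C-finite, we give explicit programs whose GFs cannot all be expressed by special functions of boundedly many variables, even if these functions are invented for the purpose (Theorem 3.2).

(c) We give *one inference algorithm* for all regular C-finite constructs. Its cost is polynomial in the observed values (Theorem 4.2).

(d) We classify guards and continuous assignments explicitly, and we apply the criterion to common distributions, likelihoods and loops (Section 5). For example, a binomial detection probability cannot be given any prior with infinite support.

**Related Work** GFs were used for inference in latent count models by Winner, Sheldon and Sujono [2, 3], and as a program semantics by Klinkenberg et al. [4]. Chen et al. [5] show that rectangular guards, decrements and iid sums preserve rational GFs, and note that the guard $X<Y$ does not. Geißler and Winkler [6] also allow congruence guards. Loops can be handled through invariants [7, 8, 9]. These papers give sufficient conditions for exact inference, and counterexamples for particular representations.

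The closest recent work is by Ma et al. [10]. They show that loops with rational kernels, including one that computes $\min(X,Y)$, preserve D-finite GFs. So a construct that defeats one representation can sometimes be rescued by a larger one. Our theorem shows that no such rescue is possible for SGCL, whose compound Poisson sampling already produces GFs that are not D-finite. It also limits what symbolic systems such as PSI [11] can return without unevaluated sums or integrals.

In filtering theory there are nonexistence results for finite-dimensional filters [12] and sufficient conditions for computable filters [13]. Conditioning can also be noncomputable [14]. That obstruction is different from ours, since many of our posteriors are easy to approximate.

**Limitations** We classify languages that contain SGCL. An individual program may be solvable even though it uses an inadmissible construct, and so may a language that omits compound Poisson sampling. Constructs must accept all values of their input types, so operations reserved for bounded variables are not covered. The lower bound concerns exact answers for real-valued model parameters. The upper bound counts exact real operations and is exponential in the program length. We have not implemented the algorithm.

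## 2 Probabilistic Programming with New Primitives

We start with a model just outside SGCL. A region contains some solitary animals and colonies of $m$ kinds. A survey detects each animal with an unknown probability $D$ and finds none.

**Example 2.1.** With the loop unrolled, the model is the program

$$
\begin{aligned}
&X\sim\mathsf{Geometric}(p);\\
&\text{for } i=1,\dots,m:\quad N\sim\mathsf{Poisson}(\alpha_i);\ \ X\mathbin{+\!\sim}\mathsf{Poisson}(\lambda_i N);\\
&D\sim\mathsf{Uniform}[0,1];\ \ \mathsf{observe}\ 0\sim\mathsf{Binomial}(X,D).
\end{aligned}
$$

Only the last statement is unsupported. The evidence is

$$
\int_0^1\frac{p}{1-(1-p)x}\exp\Big(\sum_{i=1}^m\alpha_i\big(e^{\lambda_i(x-1)}-1\big)\Big)\,dx. \tag{1}
$$

For a fixed $m$, one could declare (1) a new special function. We will see that no finite list of special functions handles all $m$.

**Programming constructs** Each variable is discrete, with values in $\mathbb N$, or continuous, with values in $\mathbb R_{\ge0}$. All variables start at $0$. SGCL [1] has:

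- sequencing, $\mathsf{skip}$, $\mathsf{fail}$, and well-typed affine assignments with nonnegative coefficients;
- conditionals and observations on events $X\in A$, where $X$ is discrete and $A$ is finite;
- sampling from a list of standard distributions with constant parameters;
- sampling from $\mathsf{Binomial}(X,p)$, $\mathsf{NegBinomial}(X,p)$, $\mathsf{Poisson}(\lambda X)$ and, when $X\le1$, $\mathsf{Bernoulli}(X)$.

We also include $\mathsf{Gamma}(X,\beta)$, which [1, Appendix B.3] identifies as supportable. Our lower bound uses it only for constructs with continuous inputs.

**Primitives** A *state space* is a finite product of copies of $\mathbb N$ and $\mathbb R_{\ge0}$. "Almost everywhere" refers to the product of counting and Lebesgue measures. A ***primitive*** is a subprobability kernel $K$ from a state space $S$ to a state space $S'$. We write

$$K^*h(X)=\int h(Y)\,K(X,dY).$$

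For a set $\mathcal K$ of primitives, $\mathrm{SGCL}[\mathcal K]$ is SGCL with the additional statements $Y\sim K(X)$ for $K\in\mathcal K$, where $X$ and $Y$ are tuples of variables.

Assignments are deterministic primitives, and a guard is the assignment of its truth value. A bounded likelihood, after rescaling, is a primitive with no output. A loop is a primitive through its input–output kernel.

We call $K$ ***regular*** if, for every continuous $h$ of polynomial growth, $K^*h$ is finite and continuous, and grows at most polynomially in the continuous inputs when the discrete ones are fixed.

**Exact inference** An analytic function on a connected open set is *differentially algebraic* if it and its partial derivatives generate a field of finite transcendence degree over $\mathbb Q$. Elementary, algebraic and D-finite functions are examples.

A ***library of arity $r$*** is a countable set of real $C^\infty$ functions on open subsets of Euclidean spaces, each of which has at most $r$ variables or is differentially algebraic. Constants count as functions of no variables. We assume that every library contains the rationals and the arithmetic operations. A ***term*** is a finite composition of library functions and coordinate functions.

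**Definition 2.2.** A language ***admits exact inference*** if there is a library of finite arity with the following property. For every program with nonzero evidence, every discrete variable $X$ and every $k\in\mathbb N$, the posterior probability of $X=k$ is the value of some term at the real constants of the program.

The choice of term may depend on the program and its constants in any way. The definition therefore covers every terminating algorithm that applies library functions to real numbers, however it branches and however long it runs. Piecewise smooth operations, such as rounding, are covered by putting their branches in the library.

Both conditions on the library are needed. Without a bound on the arity, it could simply contain the answer to every program. Without smoothness, the Kolmogorov–Arnold theorem would defeat the bound.

## 3 Generating Functions

**Definition** Like the implementation in [1], we use probability generating functions for discrete variables and moment generating functions for continuous ones. For a state $X\in S$ and a complex vector $\lambda$, let

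$$\chi_\lambda(X)=\prod_{i\text{ discrete}}\lambda_i^{X_i}\prod_{i\text{ continuous}}e^{\lambda_iX_i}.$$

Let $\Omega_S$ be the set of $\lambda$ with $|\lambda_i|<1$ in discrete coordinates and $\operatorname{Re}\lambda_i<0$ in continuous ones. The ***GF of a primitive*** is

$$g_K(X;\xi)=K^*\chi_\xi(X),\qquad \xi\in\overline\Omega_{S'}.$$

It is bounded by $1$ and holomorphic in $\xi\in\Omega_{S'}$. If there is no output, $\Omega_{S'}$ is a single point.

**Exponential polynomials** For a multi-index $j$, put $\chi_\lambda^{[j]}=\partial_\lambda^j\chi_\lambda/j!$. In one discrete variable this is $\binom Xj\lambda^{X-j}$, which for $\lambda=0$ is the indicator of $X=j$. In one continuous variable it is $X^je^{\lambda X}/j!$.

An ***exponential polynomial*** is a finite linear combination of functions $\chi^{[j]}_\lambda$. The vectors $\lambda$ that occur are its *exponents*, and the largest $|j|$ is its *degree*. On $\mathbb N$, the exponential polynomials are the sequences that satisfy a linear recurrence with constant coefficients.

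### 3.1 Classifying primitives by their generating functions

A primitive $K$ is ***C-finite*** if, for each $\xi\in\Omega_{S'}$, the function $g_K(\,\cdot\,;\xi)$ agrees almost everywhere with an exponential polynomial. No uniformity in $\xi$ is assumed. If $K$ is regular or has only discrete inputs, the agreement holds everywhere.

**Theorem 3.1 (Classification).** *Let $\mathcal K$ be a finite set of regular primitives. Then $\mathrm{SGCL}[\mathcal K]$ admits exact inference if and only if every $K\in\mathcal K$ is C-finite. The "only if" direction holds for every set of primitives, regular or not.*

In particular, finitely many regular extensions that are separately admissible are jointly admissible. A language designer never has to choose between them.

One family of test programs detects every inadmissible primitive. Suppose $K$ has $\ell$ inputs. Let $K^\Gamma(W_1,\dots,W_\ell)$ call $K$, passing $W_i$ to a discrete input and a fresh sample from $\mathsf{Gamma}(W_i+1,1)$ to a continuous input. The program $P_m$ is

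$$
\begin{aligned}
&\text{for } i=1,\dots,m:\quad N_i\sim\mathsf{Poisson}(1);\ \ Z_i\sim\mathsf{Poisson}(N_i);\\
&V\sim\mathsf{Geometric}(1/2);\ \ W_1:=V+Z_1+\dots+Z_m;\\
&\text{for } i=2,\dots,\ell:\quad W_i\sim\mathsf{Poisson}(1);\\
&Y\sim K^\Gamma(W_1,\dots,W_\ell).
\end{aligned}
$$

Let $G_m(u,z,v,w,\xi)$ be the unnormalized GF of $N$, $Z$, $V$, $(W_2,\dots,W_\ell)$ and $Y$. Let $\mathcal B$ be the real box in which the arguments for discrete variables lie in $(0,1)$ and those for continuous variables lie in $(-1,0)$.

**Theorem 3.2 (No closed form).** *Suppose $K$ is not C-finite. Its inputs can be ordered so that the following holds for every $m\ge1$.*

1. *At almost every point of $\mathcal B$, the numbers $\partial_u^kG_m$, for $k\in\mathbb N^m\setminus\{0\}$, are algebraically independent over $\mathbb Q$.*
2. *For every library of arity $r<m$, the set of points $x\in\mathcal B$ at which $G_m(x)=\tau(x)$ for some term $\tau$ has measure zero.*

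Both theorems are proved in Appendix A, with the "if" direction supplied by Section 4. The idea is as follows. Averaging a sequence against a Poisson distribution produces its exponential generating function $E$. Adding a geometric variable produces an antiderivative of $e^{-c\zeta}E(\zeta)$, up to an exponential factor. Compound Poisson sampling places all integer dilates of this function among the Taylor coefficients of a single GF. We show that one algebraic relation between these dilates already forces the sequence to satisfy a linear recurrence.

**Novelty** Counting derivatives to rule out superpositions goes back to Hilbert [15] and Ostrowski [16]. The passage from an algebraic relation between antiderivatives to a linear one is also due to Ostrowski [17]. Related criteria for integrals with a parameter appear in differential Galois theory [18]. To our knowledge, the independence result for arbitrary bounded sequences (Lemma A.1), the test programs and the classification are new.

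**Example 3.3.** The last line of Example 2.1 is a primitive with no output and weight $1/(X+1)$. This sequence tends to zero but not exponentially, so it is not an exponential polynomial. Up to an elementary factor, $G_m$ is the integral (1) with $\lambda_i=z_i$, $\alpha_i=u_ie^{z_i-1}$ and $p=1-v/2$. Hence no library of arity less than $m$ expresses (1).

## 4 Inference Algorithm

A regular C-finite primitive has a translation rule of the same kind as those in [1]. Let $G$ be the GF of its inputs, and suppose that $g_K(\,\cdot\,;\xi)=\sum c_{j,\lambda}\chi_\lambda^{[j]}$, where the coefficients and exponents depend on $\xi$. Then the joint GF of inputs and outputs is

$$\sum_{j,\lambda}\frac{c_{j,\lambda}}{j!}\,\partial_\lambda^j\,G(x\odot\lambda),$$

where $\odot$ multiplies discrete coordinates and adds continuous ones.

Inference needs the Taylor coefficients of this expression in $\xi$, and its individual summands may not have any. For $Y:=\lfloor X/2\rfloor$, the exponents are $\pm\sqrt\xi$. They collide at $\xi=0$, which is the point needed to observe $Y$. We therefore differentiate the recurrence before solving it, which gives the following.

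**Proposition 4.1.** *Let $K$ be regular and C-finite, with $\ell$ inputs. There is an integer $q\ge1$ such that, for each $\xi\in\overline\Omega_{S'}$, some set $\Lambda(\xi)\subset\overline\Omega_S$ of at most $q^\ell$ points has the following property. For every $j$, the function $K^*\chi_\xi^{[j]}$ is an exponential polynomial with exponents in $\Lambda(\xi)$ and degree at most $\ell q(|j|+1)$.*

Each Taylor coefficient of the GF after a statement is thus a finite linear combination of Taylor coefficients of the GF before it. The algorithm propagates these combinations backwards through the program.

**Running time** We charge one operation for arithmetic, a comparison, an elementary function, or the roots of a squarefree polynomial of bounded degree. We also charge one operation for a derivative $\partial_\xi^jg_{K^\Gamma}(\nu;\xi)$ at a *constant* input $\nu\in\mathbb N^\ell$. For discrete inputs, this is the access that [1] asks for when adding a distribution with constant parameters.

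**Theorem 4.2.** *Let $\mathcal K$ be a finite set of regular C-finite primitives. The functions just listed are covered by a library of finite arity. For a program in $\mathrm{SGCL}[\mathcal K]$ with nonzero evidence, they suffice to compute the evidence, the posterior probability of $X=k$ for discrete $X$, and the $k$-th posterior moment of any variable in*

$$\big(2^s(d+1)\big)^{O(n)}$$

*operations. Here $s$ is the number of statements, $n$ is the number of variables, and $d$ bounds $k$, the integer constants of the program and the lengths of its categorical distributions. The implied constant depends only on $\mathcal K$.*

The proofs are in Appendix B. Together with Theorem 3.1, this shows that whenever a finite regular extension admits exact inference at all, it admits exact inference at a cost polynomial in the observed values.

## 5 Evaluation of Language Extensions

### 5.1 Guards and assignments

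A ***cell of modulus $M$*** is a subset of $S$ in which each discrete coordinate either has a fixed value below $M$ or ranges over the numbers $\ge M$ in one residue class modulo $M$. Continuous coordinates are unrestricted.

**Theorem 5.1.**

1. *Let $\varphi$ be a continuous map from $S$ to $\mathbb N$ or $\mathbb R_{\ge0}$. The assignment $Y:=\varphi(X)$ is C-finite if and only if, for some $M$, $\varphi$ is affine on every cell of modulus $M$.*
2. *A measurable guard $X\in A$ is C-finite if and only if, for some $M$, $A$ is a union of cells of modulus $M$ up to a null set.*

The proof is in Appendix C. Continuity is automatic for discrete inputs. The theorem excludes the guards $X=Y$ and $X<Y$ on discrete variables, and threshold tests such as $X<1$ on continuous variables. It also excludes $X^2$, $XY$, $\min(X,Y)$ and $\max(X-Y,0)$.

Every assignment that remains is definable from SGCL and three kinds of operation:

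$$X\bmod M,\qquad \max(X-1,0),\qquad \lfloor X/M\rfloor .$$

Indeed, on a cell, $\varphi$ is an affine function of the continuous coordinates and of the numbers $\lfloor X_i/M\rfloor-1$ for the unbounded discrete coordinates. Its coefficients are nonnegative because $\varphi\ge0$. Congruence tests and decrements are already known to be supportable [1, 5, 6], so integer division completes the list.

### 5.2 Distributions and observations

The positive entries below are regular provided that the underlying distributions have finite moments.

| Construct | GF, or one value of it | C-finite |
|---|---|---|
| Sum of $X$ iid vectors, e.g. multinomial splitting | $h(\xi)^X$ | yes |
| Total reward of a finite Markov chain after $X$ steps | $\alpha^\top A(\xi)^X\mathbf 1$ | yes |
| Subordinator at time $X$ | $e^{X\psi(\xi)}$ | yes |
| Observing $y>0$ from $\mathsf{Gamma}(k,X)$, integer $k$ | $\propto X^ke^{-yX}$ | yes |
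| Observing $y$ from $\mathsf{Normal}(X,1)$ | $\propto e^{-(y-X)^2/2}$ | no |
| Sampling $\mathsf{Uniform}\{0..X\}$ | $1/(X+1)$ at $\xi=0$ | no |
| Sampling $\mathsf{Exponential}(1+X)$ | $1-1/(X+2)$ at $\xi=-1$ | no |
| Sampling $\mathsf{Poisson}(X_1X_2)$ | $e^{-X_1X_2}$ at $\xi=0$ | no |

The negative entries follow from the decay rates in fact (E3) of Appendix A.1. For the last one, restrict to $X_1=X_2$.

**Unknown detection probabilities** The population benchmarks in [1] fix their survival and detection probabilities. Consider instead the primitive that draws $D$ from a prior on $[0,1]$ and returns a sample from $\mathsf{Binomial}(X,D)$. Its GF at $\xi=0$ is $\mathbb E[(1-D)^X]$.

Suppose this sequence satisfies a recurrence with characteristic polynomial $Q$. Then $\mathbb E[Q(1-D)(1-D)^k]=0$ for all $k$, so $\mathbb E|Q(1-D)|^2=0$ and the prior has finite support. Conversely, finite priors can be expressed by branching. So a prior on $D$ is admissible exactly when its support is finite.

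### 5.3 Loops

Fix $0<\rho<1$. The following loops start with $R=0$ and return the total size and the duration of an outbreak with $X$ initial cases:

$$
\begin{aligned}
&\mathsf{while}\ X>0\ \{\,R:=R+X;\ X\sim\mathsf{Poisson}(\rho X)\,\},\\
&\mathsf{while}\ X>0\ \{\,R:=R+1;\ \ X\sim\mathsf{Poisson}(\rho X)\,\}.
\end{aligned}
$$

Both outputs have exponential tails, so both loops are regular. The initial cases contribute independently to the total size. The first loop therefore has GF $h(\xi)^X$, where $h=\xi e^{\rho(h-1)}$, and it is admissible.

For the second loop, $\mathbb P[R\le k\mid X]=\pi_k^X$, where $\pi_0=0$ and $\pi_{k+1}=e^{\rho(\pi_k-1)}$. The indicator of $R\le k$ is a combination of the functions $\chi_0^{[j]}$. If the loop were C-finite, Proposition 4.1 would put every $\pi_k$ in the finite set $\Lambda(0)$. But the $\pi_k$ are strictly increasing. So this single terminating loop rules out exact inference for SGCL with loops, whatever invariants are supplied.

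## 6 Conclusion

A regular construct can be added to SGCL without losing exact inference precisely when its GF is an exponential polynomial in its inputs. The GF method handles every such construct. For every other construct, no library of finite arity suffices.

**Future work** It remains to classify primitives that act only on bounded continuous variables, and to find the analogous classification for languages without compound Poisson sampling. A numerically stable version of the algorithm, which avoids exact zero tests, would also be useful.

## A Details on Generating Functions

### A.1 Notation and standard facts

We write $\sigma_i$ for the unit shift in the $i$-th discrete coordinate. We use three standard facts about exponential polynomials.

**(E1)** The functions $\chi_\lambda^{[j]}$ are linearly independent. Differentiating $\chi_\lambda\chi_\mu=\chi_{\lambda\odot\mu}$ expresses $\chi_\lambda^{[i]}\chi_\mu^{[j]}$ as an exponential polynomial with exponent $\lambda\odot\mu$ and degree at most $|i|+|j|$.

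**(E2)** For nonzero polynomials $Q_1,\dots,Q_\ell$, the functions on $\mathbb N^\ell$ annihilated by all $Q_i(\sigma_i)$ are spanned by the $\chi_\lambda^{[j]}$ in which each $\lambda_i$ is a root of $Q_i$ of multiplicity greater than $j_i$. A continuous function on a state space is an exponential polynomial if and only if its translates span a finite-dimensional space.

**(E3)** The span of the translates of an exponential polynomial contains $\chi_\lambda$ for each of its exponents $\lambda$. Hence the exponents of a bounded one lie in $\overline\Omega_S$. In one variable, an exponential polynomial that tends to zero does so exponentially, and one that decays faster than every exponential is eventually zero.

Let $f$ be a measurable function on $S$ that grows at most polynomially in the continuous coordinates $t$ for each value $\nu$ of the discrete ones. Define a function on $\mathbb N^\ell$ by

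$$\Gamma f(\nu,\nu')=\int f(\nu,t)\prod_i\frac{t_i^{\nu_i'}e^{-t_i}}{\nu_i'!}\,dt.$$

Then $(K^\Gamma)^*=\Gamma K^*$. If all coordinates are discrete, $\Gamma$ is the identity.

### A.2 Impossibility proof

The proof uses Lemmas A.1–A.3, which follow it.

**Proof of Theorem 3.2.**

*Step 1: a sequence with no recurrence.* Choose $\xi^\circ\in\Omega_{S'}$ such that $g_K(\,\cdot\,;\xi^\circ)$ does not agree almost everywhere with any exponential polynomial. By Lemma A.3, $f=g_{K^\Gamma}(\,\cdot\,;\xi^\circ)$ is not an exponential polynomial. By (E2), we can order the inputs so that no nonzero polynomial in $\sigma_1$ annihilates $f$. Put

$$a_n(w,\xi)=\sum_{\nu\in\mathbb N^{\ell-1}}g_{K^\Gamma}(n,\nu;\xi)\,\frac{w^\nu}{\nu!}.$$

These functions are entire in $w$, holomorphic in $\xi$, and bounded by $\exp(\sum_i|w_i|)$.

Suppose that $(a_n(w,\xi^\circ))_n$ satisfied a linear recurrence for every $w\in\mathbb C^{\ell-1}$. Lemma A.2 would give a monic annihilating polynomial $Q$ whose coefficients are bounded entire functions of $w$. They are constant by Liouville's theorem. Comparing coefficients of $w^\nu$ then gives $Q(\sigma_1)f=0$, a contradiction. So for some $w^\circ$, the bounded sequence $a_n=a_n(w^\circ,\xi^\circ)$ satisfies no linear recurrence. Fix $c>1$ and $H_c$ as in Lemma A.1 for this sequence.

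*Step 2: the generating function.* Sum over $N=k$, $\sum_jZ_j=n$ and $V=i$. The multinomial theorem gives

$$G_m=\frac{e^{-m-\ell+1}}2\sum_{k\in\mathbb N^m}\frac{(u/e)^k}{k!}\sum_{n,i\ge0}\frac{(k\cdot z)^n}{n!}\Big(\frac v2\Big)^ia_{n+i}(w,\xi). \tag{2}$$

This series converges locally uniformly for all complex $u,z,w$, all $|v|<2$ and all $\xi\in\Omega_{S'}$. It is therefore holomorphic on this connected domain, which contains $\mathcal B$.

*Step 3: independence.* Let $J\subset\mathbb N^m\setminus\{0\}$ be finite. Suppose a nonzero polynomial over $\mathbb Q$ vanishes identically on $\mathcal B$ when evaluated at $(\partial_u^kG_m)_{k\in J}$. By the identity theorem, it vanishes on the whole complex domain. Choose an integer $M$ larger than all entries of all $k\in J$, and substitute

$$u=0,\qquad z_j=M^{j-1}\zeta,\qquad v=2/c,\qquad w=w^\circ,\qquad \xi=\xi^\circ.$$

By (2), $\partial_u^kG_m$ becomes

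$$\tfrac c2\,e^{-m-\ell+1-|k|}\,H_c(n_k\zeta),\qquad n_k=\sum_jk_jM^{j-1}.$$

The $n_k$ are distinct positive integers, so this contradicts Lemma A.1.

Thus each nonzero polynomial over $\mathbb Q$ in the derivatives $\partial_u^kG_m$, $k\neq0$, is a nonzero real-analytic function on $\mathcal B$, and its zero set is null. There are countably many such polynomials. This proves part 1.

*Step 4: counting derivatives.* There are countably many terms. So if part 2 fails, some term $\tau$ agrees with $G_m$ on a set $A$ of positive measure. The function $h=G_m-\tau$ is smooth on an open set containing $A$. The set where $h=0$ and $\nabla h\ne0$ is a smooth hypersurface, so $\nabla h=0$ almost everywhere on $A$. By induction, all derivatives of $h$ vanish almost everywhere on $A$. Choose a point $x\in A$ at which they all vanish and part 1 holds.

By the chain rule, the derivatives of $\tau$ of order at most $D$ at $x$ are integer polynomials in the coordinates of $x$ and in the derivatives of order at most $D$ of the library functions occurring in $\tau$. Each occurrence is evaluated at one point, which does not depend on $D$.

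An occurrence with at most $r$ variables contributes at most $(D+1)^r$ numbers. A differentially algebraic occurrence contributes numbers of bounded transcendence degree, because a polynomial relation over $\mathbb Q$ between functions also holds between their values. The derivatives of $\tau$ of order at most $D$ at $x$ therefore generate a field of transcendence degree $O(D^r)$.

By part 1, this transcendence degree is at least $\binom{D+m}m-1$. Since $m>r$, this is a contradiction for large $D$. ∎

**Proof of Theorem 3.1.** The "if" direction is Theorem 4.2. For the converse, suppose that some $K\in\mathcal K$ is not C-finite and that a library of arity $r$ provides exact inference. Take $m>r$ and $x\in\mathcal B$.

Append one observation to $P_m$ for each argument $x_i$ of $G_m$. If the corresponding variable $U$ is discrete, use $\mathsf{observe}\ 0\sim\mathsf{Binomial}(U,1-x_i)$. If it is continuous, use $\mathsf{observe}\ 0\sim\mathsf{Poisson}(-x_iU)$. These observations have likelihoods $x_i^U$ and $e^{x_iU}$, so the resulting program $P_{m,x}$ has evidence $G_m(x)$. In the program

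$$B\sim\mathsf{Bernoulli}(1/2);\ \ \mathsf{if}\ B=1\ \{P_{m,x}\}\ \mathsf{else}\ \{\mathsf{skip}\},$$

the posterior probability of $B=1$ is $G_m(x)/(1+G_m(x))$. All constants of this program are affine functions of $x$ with rational coefficients. So $G_m(x)$ is the value of a term at $x$ for every $x\in\mathcal B$, contrary to Theorem 3.2. ∎

**Lemma A.1.** *Let $(a_n)$ be a bounded complex sequence that satisfies no linear recurrence with constant coefficients. For $c>1$, define the entire functions*

$$E(\zeta)=\sum_{n\ge0}a_n\frac{\zeta^n}{n!},\qquad H_c(\zeta)=\sum_{i\ge0}c^{-i-1}E^{(i)}(\zeta).$$

*For all but countably many real $c>1$, the functions $H_c(\zeta),H_c(2\zeta),H_c(3\zeta),\dots$ are algebraically independent over $\mathbb Q(e,c)$.*

*Proof.* The second series converges locally uniformly because $|E^{(i)}(\zeta)|\le e^{|\zeta|}\sup_n|a_n|$. It satisfies $H_c'=cH_c-E$. Let $F$ be the field of meromorphic functions generated over $\mathbb Q(e)$ by all $E^{(i)}(k\zeta)$ with $i\ge0$ and $k\ge1$. It is countable and closed under $d/d\zeta$.

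*Choice of $c$.* Let $R$ be a nonzero polynomial in two variables over $F$. Choose $\zeta_0\ne0$ at which its coefficients are finite and not all zero. The value of $R(c,e^{c\zeta})$ at $\zeta_0$ is a nonzero entire function of $c$, because $c$ and $e^{c\zeta_0}$ are algebraically independent functions of $c$. It therefore has countably many zeros. There are countably many $R$. So for all but countably many $c$, the constant $c$ and the function $t=e^{c\zeta}$ are algebraically independent over $F$. Fix such a $c$ and put $L=F(c,t)$.

The functions $\eta_k=t^{-k}H_c(k\zeta)$ satisfy

$$\eta_k'=-k\,t^{-k}E(k\zeta)\in L.$$

It suffices to show that they are algebraically independent over $L$. Suppose that $\eta_1,\dots,\eta_N$ are dependent.

*A linear relation.* Extend the derivation to the polynomial ring $L[Y_1,\dots,Y_N]$ by setting $Y_k'=\eta_k'$. Among the nonzero polynomials that vanish at $\eta$, choose $R$ with least leading monomial in the graded lexicographic order and with leading coefficient $1$. Its derivative $R'$ also vanishes at $\eta$ and has only smaller monomials. Hence $R'=0$.

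The derivation commutes with each $\partial/\partial Y_k$, and $R$ has positive degree. A suitable partial derivative of $R$ of order $\deg R-1$ is therefore a polynomial $\sum_k\gamma_kY_k-h$ of degree exactly one whose derivative is zero. This gives $\gamma_k,h\in L$, with the $\gamma_k$ not all zero, such that

$$\gamma_k'=0,\qquad h'=-\sum_k\gamma_k\,k\,t^{-k}E(k\zeta). \tag{3}$$

*Eliminating $t$.* Embed $L$ in the Laurent series field $F(c)((t))$, on which the derivation acts by

$$\Big(\sum_ih_it^i\Big)'=\sum_i(h_i'+ic\,h_i)\,t^i .$$

For nonzero $y\in F(c)$, the degree of $y'$ as a rational function of $c$ is at most that of $y$. Hence $y'+icy\ne0$ for every integer $i\ne0$. Since $\gamma_k'=0$, it follows that $\gamma_k\in F(c)$.

Choose $k$ with $\gamma_k\ne0$ and take the coefficient of $t^{-k}$ in (3). With $\kappa=kc$ and $\phi=kE(k\zeta)\in F$, the element $y=h_{-k}/\gamma_k\in F(\kappa)$ satisfies

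$$y'-\kappa y=-\phi.$$

*Eliminating $c$.* The constant $\kappa$ is transcendental over $F$. Write $y=A/B$ with $A,B\in F[\kappa]$ coprime and $B$ monic. Then

$$A'B-AB'-\kappa AB=-\phi B^2.$$

So $B$ divides $AB'$, and hence divides $B'$. Since $B$ is monic, $B'$ has smaller degree than $B$, and therefore $B'=0$. Thus the coefficients $B_i$ of $B$ are complex constants, and $A'-\kappa A=-\phi B$. Comparing coefficients of $\kappa^i$, with $A_{-1}=0$, gives

$$A_i'-A_{i-1}=-B_i\phi\qquad(i\ge0).$$

Differentiate the $i$-th equation $i$ times and sum over $i$. The left side telescopes to zero, so $\sum_iB_i\phi^{(i)}=0$. Taking Taylor coefficients gives $\sum_iB_ik^ia_{n+i}=0$ for all $n$. This is a nontrivial linear recurrence, a contradiction. ∎

**Lemma A.2.** *Let $f_{\iota,n}$, for $\iota$ in an index set and $n\in\mathbb N$, be holomorphic functions on a connected open set $U\subseteq\mathbb C^p$. Suppose that, for each $w\in U$, the sequences $(f_{\iota,n}(w))_n$ are bounded and have a common nonzero annihilating polynomial. Then there is a monic polynomial $Q(T;w)$, with coefficients holomorphic on $U$, such that for every $w\in U$ it annihilates all these sequences and has all its roots in the closed unit disc.*

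*Proof.* Consider the matrix whose $j$-th column is $(f_{\iota,n+j}(w))_{\iota,n}$. The set $U_q$ on which columns $0,\dots,q$ are linearly dependent is the common zero set of their maximal minors. These closed sets cover $U$. By Baire's theorem, one of them has an interior point, and by the identity theorem it equals $U$. Take the least $q$ with $U_q=U$. If $q=0$, take $Q=1$.

Otherwise, some $q\times q$ minor $\Delta$ of columns $0,\dots,q-1$ is not identically zero. Where $\Delta\ne0$, the monic common annihilator $Q$ of least degree has degree $q$, and its coefficients are holomorphic by Cramer's rule.

At such a point, suppose $Q=(T-\lambda)R$. By minimality, $R(\sigma)$ maps one of the sequences to a nonzero sequence. That sequence is bounded and is a multiple of $\lambda^n$, so $|\lambda|\le1$. The coefficients of $Q$ are therefore bounded by $2^q$. By Riemann's extension theorem, they extend holomorphically across $\{\Delta=0\}$. Both claimed properties extend by continuity. ∎

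**Lemma A.3.** *Let $f$ be a function for which $\Gamma f$ was defined in Appendix A.1.*

1. *If $f$ is bounded and agrees almost everywhere with an exponential polynomial, then $\Gamma f$ is an exponential polynomial.*
2. *Suppose $\Gamma f$ is an exponential polynomial. Then every exponent entry $\lambda$ in a coordinate that is continuous in $S$ satisfies $\lambda\ne0$ and $\operatorname{Re}(1-1/\lambda)\le0$. Moreover, $f$ agrees almost everywhere with the exponential polynomial $\tilde f$ obtained from $\Gamma f$ by replacing, in these coordinates, each factor $\chi^{[j]}_\lambda$ with $\frac1{j!}\partial_\lambda^j\big(\lambda^{-1}e^{(1-1/\lambda)t}\big)$.*

*Proof.* In one variable,

$$\Gamma(e^{\mu t})(n)=(1-\mu)^{-n-1}\qquad(\operatorname{Re}\mu<1). \tag{4}$$

Part 1 follows from (E3) by differentiating (4) in $\mu$.

For part 2, fix a continuous coordinate and an entry $\lambda$ that occurs in it. By (E1), $\lambda$ is an exponent of some sequence obtained from $\Gamma f$ by fixing all other coordinates. This sequence is $\Gamma h$ for a function $h$ of one variable with polynomial growth. For $|x|<1$,

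$$\sum_n\Gamma h(n)\,x^n=\int_0^\infty h(t)e^{-(1-x)t}\,dt. \tag{5}$$

The left side is rational, since $\chi_\lambda^{[j]}$ has generating series $x^j/(1-\lambda x)^{j+1}$. The right side is holomorphic for $\operatorname{Re}x<1$ and tends to zero as $x\to-\infty$. So the rational function has no polynomial part and no pole with $\operatorname{Re}x<1$. This gives $\lambda\ne0$ and $\operatorname{Re}(1/\lambda)\ge1$.

By (4) and its derivatives, $\Gamma\tilde f=\Gamma f$. Fix the discrete coordinates and apply (5) in all the continuous ones. The Laplace transform of $f-\tilde f$ then vanishes near $(1,\dots,1)$, and hence identically. So $f=\tilde f$ almost everywhere. ∎

## B Details on the Inference Algorithm

### B.1 Taylor coefficients of a primitive

**Proof of Proposition 4.1.** Write $g=g_{K^\Gamma}$. By Lemma A.3, $g(\,\cdot\,;\xi)$ is a bounded exponential polynomial for each $\xi\in\Omega_{S'}$. Apply Lemma A.2 in each direction $i$, with the other coordinates as the index $\iota$. This gives monic polynomials $Q_i(T;\xi)$, holomorphic in $\xi$ and with roots in the closed unit disc, such that $Q_i(\sigma_i;\xi)g=0$. Let $q\ge1$ bound their degrees. We claim that

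$$Q_i(\sigma_i;\xi)^{|j|+1}\,\partial_\xi^jg=0. \tag{6}$$

By the Leibniz rule, $Q_i\,\partial_\xi^jg$ is a linear combination of shifts of derivatives of $g$ of lower order. By induction, these are annihilated by $Q_i^{|j|}$. This proves (6).

We have $\partial_\xi^jg/j!=\Gamma K^*\chi_\xi^{[j]}$. Since $|\chi_\xi^{[j]}(Y)|\le(1+|Y|)^{|j|}$ on $\overline\Omega_{S'}$, regularity and dominated convergence make this expression continuous in $\xi$ up to the boundary. Given a boundary point, choose interior points tending to it along which the bounded coefficients of all the $Q_i$ converge. The limit polynomials satisfy (6) at that point for every $j$, and their roots lie in the closed unit disc.

By (E2), $\Gamma K^*\chi_\xi^{[j]}$ is an exponential polynomial of degree less than $q(|j|+1)$ in each coordinate. Each entry of its exponents comes from a set of at most $q$ roots, which does not depend on $j$. Lemma A.3 transfers these properties to $K^*\chi_\xi^{[j]}$ and places the exponents in $\overline\Omega_S$. The resulting equality holds everywhere, because $K$ is regular. ∎

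### B.2 Correctness and running time

**Proof of Theorem 4.2.**

*The library.* Partition $\overline\Omega_{S'}$ into finitely many faces according to which coordinates lie on the boundary. Since all moments are finite, each function $\xi\mapsto\partial^j_\xi g_{K^\Gamma}(\nu;\xi)$ is smooth on each face. Composing it with a smooth retraction onto the face extends it to an open set. The real and imaginary parts form a countable family of smooth functions of $2\dim S'$ variables. Simple roots of polynomials of bounded degree are covered by countably many analytic branches. Together with the elementary functions, these give a library of finite arity.

*The representation.* Let $\mathcal E$ be the space of exponential polynomials on the program's state space $S$ with exponents in $\overline\Omega_S$. We store its elements as lists of coefficients. They have polynomial growth, and $\mathcal E$ is a ring by (E1). It contains all polynomials and the indicators $[X=k]$. We compute $P^*f\in\mathcal E$ for $f\in\mathcal E$ by recursion on the program $P$.

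*Basic statements.* For $\mathsf{skip}$, $\mathsf{fail}$, affine assignments and sampling, the rules of [1] read

$$P^*\chi_\lambda=c(\lambda)\,\chi_{\psi(\lambda)}.$$

Here $c$ and $\psi$ are explicit elementary functions, analytic near $\overline\Omega_S$, and $\psi$ maps $\overline\Omega_S$ into itself. The same holds for $\mathsf{Gamma}(X,\beta)$, whose GF is $(\beta/(\beta-\xi))^X$. The statement $X_k\sim\mathsf{Bernoulli}(X_i)$ has the extra factor $1+(\lambda_k-1)X_i$, which is valid on the states that reach it. Taylor arithmetic in $\lambda$ gives $P^*\chi_\lambda^{[j]}$, with one exponent and degree at most $|j|+1$.

*New primitives.* Split $\chi_\lambda^{[j]}$ into a factor in the output variables and a factor in the remaining variables. The second factor is unchanged. By (E1), it therefore suffices to expand functions of the form $K^*\chi_\xi^{[j]}$.

Put $h=\Gamma K^*\chi_\xi^{[j]}$ and $N=q(|j|+1)$. The values of $h$ are given by library calls. By (6), any linear combination of shifts of $h$ vanishes as soon as it vanishes on $\{0,\dots,N-1\}^\ell$. Linear algebra on the values of $h$ on $\{0,\dots,2N-1\}^\ell$ therefore finds its least monic annihilator in each direction.

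This annihilator divides $Q_i^{|j|+1}$, so its squarefree part has degree at most $q$. Compute its roots and their multiplicities. Fact (E2) then supplies a basis in which to expand $h$, and the values on the box determine the coefficients uniquely. Finally, apply the replacement in Lemma A.3.

*Sequencing and conditionals.* We use

$$(P_1;P_2)^*f=P_1^*P_2^*f,$$

$$(\mathsf{if}\ X\in A\ \{P_1\}\ \mathsf{else}\ \{P_2\})^*f=[X\in A]\,P_1^*f+(1-[X\in A])\,P_2^*f.$$

Observations are conditionals with a failing branch. The indicator $[X\in A]$ has one exponent and degree at most $d$. Every statement maps polynomials to functions of polynomial growth, so all intermediate distributions have finite moments. This justifies Fubini's theorem in the sequencing rule.

*Output and cost.* The evidence is $P^*1(0)$, and the posterior expectation of $f$ is $P^*f(0)/P^*1(0)$. We take $f=[X=k]$ or $f=X^k$.

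Let $\delta$ denote the degree of the current exponential polynomial. By Proposition 4.1 and structural induction, there is a constant $C$, depending only on $\mathcal K$, such that a program with $s$ statements multiplies both the number of exponents and $\delta+d+1$ by at most $C^s$. Every intermediate expression therefore has at most $(2^s(d+1))^{O(n)}$ terms. The Taylor arithmetic, products and linear algebra above take a number of operations polynomial in this bound. ∎

## C Details on Guards and Assignments

The main step adapts the classical description of the invertible linear recurrence sequences [19].

**Proof of Theorem 5.1.** Suppose $Y:=\varphi(X)$ is C-finite. Then $e^{\xi\varphi}$ is an exponential polynomial whenever $\operatorname{Re}\xi<0$. If $Y$ is discrete, this follows by using $e^\xi$ as the GF argument. By (E2), the matrix

$$\big(e^{\xi\varphi(X+X')}\big)_{X,X'\in S}$$

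has finite rank for each such $\xi$. For some $q$, its rank is at most $q$ for uncountably many $\xi$. Its minors are entire in $\xi$, so its rank is at most $q$ for every $\xi\in\mathbb C$. By (E2) again, both $e^\varphi$ and $e^{-\varphi}$ are exponential polynomials.

The nonzero discrete entries of their exponents generate a subgroup of $\mathbb C^\times$ whose torsion subgroup is finite. Choose $M$ larger than both degrees and divisible by the order of this torsion subgroup. Parametrize a cell of modulus $M$ by its continuous coordinates $t$ and by $y_i\in\mathbb N$, where $X_i=X_i^\circ+My_i$ for the unbounded discrete coordinates.

Terms whose exponent has a zero entry in an unbounded discrete coordinate vanish on the cell. So the restrictions of $e^{\pm\varphi}$ are exponential polynomials in $(y,t)$ with exponents in a finitely generated torsion-free group under $\odot$. By (E1), such functions form a ring isomorphic to a Laurent polynomial ring over $\mathbb C[y,t]$. The units of this ring are the functions $c\chi_\lambda$ with $c\in\mathbb C^\times$. Since $e^\varphi e^{-\varphi}=1$, we obtain $\varphi=\log|c\chi_\lambda|$ on the cell, which is affine.

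Conversely, suppose $\varphi$ is affine on each cell of modulus $M$. The product of $\chi_\xi(\varphi)$ with the indicator of a cell factors into functions of one variable. Each factor is an exponential, or a sequence satisfying $f(k+M)=\rho f(k)$ for some $\rho$ and all $k\ge M$. Summing over the finitely many cells shows that the assignment is C-finite. This proves part 1.

For part 2, the GF of the guard is $1+(\xi-1)[X\in A]$. If the guard is C-finite, then $[X\in A]$ agrees almost everywhere with a continuous function, which must take its values in $\{0,1\}$. By part 1, this function is affine on the cells of some modulus. A bounded affine function on a cell is constant, so $A$ is a union of cells up to a null set. The converse follows from part 1. ∎
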